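# Exact Signal Recovery from Off-Grid Corruptions: Justice Pursuit for Tight Dictionaries with a Low-Rank Lifting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Justice Pursuit recovers a $K$-sparse signal of length $N$ from $M$ Gaussian measurements whose noise is $\kappa$-sparse in a known orthonormal basis. We replace the basis by a dictionary that may be infinite and arbitrarily coherent. First, the underlying restricted isometry theorem extends, with no increase in the order of $M$, from $L$ orthonormal atoms to all atoms on any polynomial curve of degree below $L$. Second, suppose that a dictionary contains a tight frame, and that some linear map gives one vector a matrix rank $R$ times that of any atom. Then a semidefinite program achieves exact and stable recovery when $\kappa\le R/8$ and $R\gtrsim K\log(eN/K)$, however ill-conditioned the map is. For sums of complex exponentials with unknown frequencies and no separation, the program removes $M/10$ adversarial terms when $M\gtrsim K\log(eN/K)$. If the noise is independent of the matrix and $M\gtrsim\epsilon^{-4}K\log(eN/K)$, it removes $(1-\epsilon)M/2$ terms, and the fraction $1/2$ is optimal.**

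## I. Introduction

Compressive sensing (CS) reconstructs a signal $x\in\mathbb R^N$ with at most $K$ nonzero entries from $M=O(K\log(eN/K))$ random measurements $\Phi x$ [1, 2]. The usual error bounds grow with the energy of the measurement noise, so they say little when that noise is large. Large noise is often structured, however. Laska, Davenport, and Baraniuk [3] studied the model

$$y=\Phi x+\Omega\mathbf e, \tag{1}$$

where $\Omega$ has $L$ orthonormal columns and $\mathbf e$ is $\kappa$-sparse. They proved that $[\Phi\ \Omega]$ has the restricted isometry property (RIP) when $\Phi$ is Gaussian. Consequently an $\ell_1$ program, *Justice Pursuit* (JP), recovers $x$ exactly whatever the size of $\mathbf e$.

Orthonormality is a serious restriction, even for the hum that motivates this model. A sinusoid is sparse in the Fourier basis only if its frequency lies on the grid. Otherwise it leaks into every coefficient in proportion to its amplitude. Refining the grid makes neighboring columns nearly parallel. In the limit of a continuous grid, $\ell_1$ minimization fails for noise as simple as a linear drift (Section IV-B).

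We therefore allow a *dictionary* to be any set $\mathcal D\subset\mathbb C^M$ of *atoms*. Let $\mathcal V_\kappa$ be the set of real vectors that are linear combinations of at most $\kappa$ atoms, or limits of such combinations. Our model is

$$y=\Phi x+v+w,\qquad v\in\mathcal V_\kappa, \tag{2}$$

where $w$ is unstructured noise. The matrix $\Phi$ is the same Gaussian matrix as in [3] and does not depend on $\mathcal D$. We obtain:

1. *The RIP off the grid.* For atoms on any polynomial curve of degree below $L$, it suffices that $M\gtrsim K\log(eN/K)+\kappa\log(eL/\kappa)$ (Theorem 1).
2. *Convex recovery under an algebraic hypothesis.* If $\mathcal D$ contains a tight frame and has a low-rank lifting of ratio $R$, as defined in Section III, then every $K$-sparse $x$ is recovered against every $v\in\mathcal V_\kappa$, provided $\kappa\le R/8$ and $R\gtrsim K\log(eN/K)$. No coherence, separation, or condition number enters the bounds (Theorem 2).
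3. *Linearly many off-grid corruptions.* We have $R\ge M/2$ for complex exponentials, and also for shot noise combined with rational drift at arbitrary known sampling times (Section IV).
4. *The optimal fraction for fixed noise.* In these examples, if $v$ is independent of $\Phi$ and $M\gtrsim\epsilon^{-4}K\log(eN/K)$, then $\kappa\le(1-\epsilon)M/2$ is tolerated. No decoder tolerates $\kappa\ge M/2$ (Theorem 3 and Proposition 1).

Section II recalls the known guarantees and the tools we use. Section III presents the program and proves the theorems. Section IV treats examples and lower bounds, and Section V discusses what remains open.

## II. Background

Throughout, $\Phi$ is $M\times N$ with i.i.d. $\mathcal N(0,1/M)$ entries, $1\le K\le N$, and $g\sim\mathcal N(0,I_M)$. We write $\sigma_K(x)$ for the $\ell_1$ distance from $x$ to the $K$-sparse vectors, and set

$$\beta=\sqrt{2\log(eN/K)}.$$

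The singular values of a matrix $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and their sum is $\|A\|_*$. The letters $C,c$ denote positive absolute constants.

The main theorem of [3] states that, for $\Omega$ with orthonormal columns, $[\Phi\ \Omega]$ has the RIP of order $K+\kappa$ and constant $\delta$ with probability at least $1-3e^{-C_2(\delta)M}$ when

$$M\ge C_1(\delta)(K+\kappa)\log\frac{N+L}{K+\kappa}. \tag{3}$$

By weighting the two $\ell_1$ terms, Li [4] allowed $\kappa\le cM$ with $M=O(K\log(eN/K))$. Karmalkar and Price [5] reached every fraction below $\eta_0\approx0.239$, a threshold first found for dense signals in [6]. These results concern the canonical basis, or equivalently any orthonormal basis.

We use the following published facts.

**(F1) Gordon's inequality [7].** Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays. Suppose that $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$ for all indices, with equality when $i=l$. Then, for any numbers $c_{ij}$,
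$$\mathbb E\min_i\max_j(X_{ij}+c_{ij})\ge\mathbb E\min_i\max_j(Y_{ij}+c_{ij}).$$

**(F2) Concentration and Dudley's bound [8].** A 1-Lipschitz function of a standard Gaussian vector falls more than $t$ below its mean with probability at most $e^{-t^2/2}$. If a subset $S$ of the unit ball has covering numbers $\mathcal N(r)$, then $\mathbb E\sup_{v\in S}\langle v,g\rangle\le C\int_0^2\sqrt{\log\mathcal N(r)}\,dr$.

**(F3) Mirsky's inequality [9].** $\sum_i|s_i(A)-s_i(B)|\le\|A-B\|_*$.

**(F4) Degrees.** For $2\kappa<L$, the closure of the set of combinations of $\kappa$ vectors $(1,z,\dots,z^{L-1})$ is an irreducible algebraic cone of dimension $2\kappa$ and degree $\binom{L-\kappa}{\kappa}$ [10]. The closure of a linear image of an irreducible variety is irreducible, and has no larger dimension or degree [11].

**(F5) Volumes [12].** Let $\mathcal X$ be an irreducible complex algebraic cone of dimension $d\ge1$ and degree $D$. Normalize $2d$-dimensional volume so that the unit ball of $\mathbb C^d$ has volume one. The part of $\mathcal X$ within distance $r$ of the origin has volume $Dr^{2d}$. The part within distance $r$ of any point of $\mathcal X$ has volume at least $r^{2d}$.

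## III. Exact signal recovery from measurements corrupted by off-grid noise

Call $\mathcal D$ *tight* if finitely many scalar multiples $\psi_j$ of its atoms satisfy $\sum_j\psi_j\psi_j^*=I$. For instance, any dictionary that contains an orthonormal basis is tight, whatever else it contains.

A *lifting of type $(n,\rho)$* is a linear map

$$\mathcal H(v)=\sum_{i=1}^Mv_iH_i,$$

with real symmetric $n\times n$ matrices $H_i$, such that $\operatorname{rank}\mathcal H(\omega)\le\rho$ for every atom $\omega$ and $\mathcal H(v_0)$ is invertible for some real unit vector $v_0$. Its *ratio* is $R=n/\rho$. Since rank cannot increase in a limit,

$$\operatorname{rank}\mathcal H(v)\le\kappa\rho\qquad\text{for all }v\in\mathcal V_\kappa. \tag{4}$$

Symmetry costs nothing. Given a real map into rectangular matrices, restrict it to a largest submatrix $A(v)$ that is invertible for some $v$, and use $\left(\begin{smallmatrix}0&A(v)\\A(v)^T&0\end{smallmatrix}\right)$. This doubles both $n$ and $\rho$.

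A lifting is *balanced* if

$$0.99\,I\preceq T\preceq I,\qquad T:=\sum_iH_i^2. \tag{5}$$

Lemma 2 shows that every lifting can be balanced. For a balanced lifting, we define *Lifted Justice Pursuit* (LJP) by

$$\widehat x\in\arg\min_u\ \frac{\beta}{\sqrt M}\|u\|_1+\|y-\Phi u\|_{\mathcal H},\qquad \|v\|_{\mathcal H}:=\frac{\|\mathcal H(v)\|_*}{\sqrt{n\rho}}. \tag{6}$$

This is a semidefinite program. It uses neither $\kappa$ nor the sizes of $v$ and $w$. For $\mathcal H(v)=\operatorname{diag}(\Omega^Tv)$ with $\Omega$ orthogonal, it is JP with essentially the weight of [4].

Several earlier works go beyond orthonormal noise models. The guarantees of [13] allow general dictionaries but depend on their coherence. The theories in [14–16] treat any convex penalty in terms of the Gaussian width of its descent cone. For a coherent dictionary, one must still find a penalty whose cone is narrow. Atomic norm methods for sinusoids assume separated frequencies [17, 18].

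The nuclear norm of a Hankel matrix is a well-known alternative [19], analyzed under incoherence in [20]. The closest result we know is that of Cai, Qu, Xu, and Ye [21]. For a fixed sum of $\kappa$ exponentials, with no separation, they bound the squared width of a reweighted descent cone by $O(\kappa\log^2M)$. This is informative for $\kappa\lesssim M/\log^2M$. Related denoising bounds, also with additional logarithms, appear in [22]. To our knowledge, neither recovery against linearly many unseparated exponentials nor a guarantee for arbitrary liftings of tight dictionaries was known.

We begin with a deviation bound that supplies all the probability estimates in this section.

**Lemma 1.** *Let $f:\mathbb R^M\to\mathbb R$ be 1-Lipschitz and positively homogeneous, and let $t>0$. With probability at least $1-e^{-t^2/2}$, all $h\in\mathbb R^N$ satisfy*

$$\sqrt M\,f(\Phi h)+\beta\|h\|_1\ge\big(\mathbb Ef(g)-\sqrt K-t\big)\|h\|_2. \tag{7}$$

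*Proof:* Put $G=\sqrt M\Phi$ and $F(G)=\min_{\|h\|_2=1}[f(Gh)+\beta\|h\|_1]$. Since $f$ is 1-Lipschitz,

$$f(u)=\inf_{b\in\mathbb R^M}\max_{\|a\|_2=1}\big[f(b)+\langle a,u-b\rangle\big].$$

Take independent standard Gaussians $\xi\in\mathbb R$ and $g'\in\mathbb R^N$. With outer index $(h,b)$ and inner index $a$, define

$$X=\langle a,Gh\rangle+\xi,\qquad Y=\langle a,g\rangle+\langle h,g'\rangle,$$

and use the shift $f(b)-\langle a,b\rangle+\beta\|h\|_1$. The covariance of $X$ minus that of $Y$ equals

$$(1-\langle a,a'\rangle)(1-\langle h,h'\rangle).$$

This is nonnegative and vanishes when $h=h'$. Apply (F1) to finite index sets, and enlarge first the inner and then the outer set to a countable dense one. Monotone convergence gives

$$\mathbb EF(G)\ge\mathbb Ef(g)+\mathbb E\min_{\|h\|_2=1}\big[\langle h,g'\rangle+\beta\|h\|_1\big]\ge\mathbb Ef(g)-\sqrt{N\,\mathbb E(|\xi|-\beta)_+^2}.$$

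If $\varphi$ is the standard normal density, then

$$\mathbb E(|\xi|-\beta)_+^2=2\int_0^\infty r^2\varphi(r+\beta)\,dr\le e^{-\beta^2/2}\le K/N.$$

Finally, $F$ is 1-Lipschitz in the Frobenius norm. The claim follows from (F2) and homogeneity. ∎

Lemma 1 gives the RIP once we know the Gaussian width of the noise set, a reduction also available from [16]. We bound this width by a volume argument of the kind used in [23].

**Theorem 1.** *Let $W\in\mathbb C^{M\times L}$ be arbitrary, and let $\mathcal D=\{W(1,z,\dots,z^{L-1})^T:z\in\mathbb C\}$. Let $1\le\kappa\le L$ and $\delta\in(0,1)$. If*

$$M\ge C\delta^{-2}\Big(K\log\frac{eN}{K}+\kappa\log\frac{eL}{\kappa}\Big), \tag{8}$$

*then, with probability at least $1-3e^{-\delta^2M/512}$, all $K$-sparse $x$ and all $v\in\mathcal V_\kappa$ satisfy*

$$(1-\delta)(\|x\|_2^2+\|v\|_2^2)\le\|\Phi x+v\|_2^2\le(1+\delta)(\|x\|_2^2+\|v\|_2^2). \tag{9}$$

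*Proof:* The set $\mathcal V_\kappa$ lies in an irreducible cone of dimension at most $2\kappa$ and degree $D\le(eL/\kappa)^\kappa$. For $2\kappa<L$ this is (F4), and otherwise we take the range of $W$.

Let $S$ be the part of $\mathcal V_\kappa$ in the unit ball. Open balls of radius $r/2$ around $r$-separated points of $S$ are disjoint and lie in the ball of radius $1+r/2$. Thus (F5) gives $\mathcal N(r)\le D(1+2/r)^{4\kappa}$. By (F2), the 1-Lipschitz seminorm $p(u)=\sup_{v\in S}\langle v,u\rangle$ satisfies

$$\mathbb Ep(g)\le C\sqrt{\kappa\log(eL/\kappa)}.$$

If the constant in (8) is large enough, then $\mathbb Ep(g)\le\delta\sqrt M/8$ and $1+2\beta\sqrt K\le\delta\sqrt M/16$. Apply Lemma 1 with $t=\delta\sqrt M/16$ to the three functions $\|\cdot\|_2$, $-\|\cdot\|_2$, and $-p$. Since $\sqrt M-1\le\mathbb E\|g\|_2\le\sqrt M$, every $K$-sparse unit vector $x$ obeys

$$\big|\|\Phi x\|_2-1\big|\le\delta/8,\qquad p(\Phi x)\le\delta/4.$$

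For general $K$-sparse $x$, it follows that $|\|\Phi x\|_2^2-\|x\|_2^2|\le\frac\delta2\|x\|_2^2$ and $2|\langle v,\Phi x\rangle|\le\frac\delta4(\|x\|_2^2+\|v\|_2^2)$. Expanding the square proves (9). ∎

By Lagrange interpolation, the columns of any $M\times L$ matrix $\Omega$ lie on such a curve. If they are orthonormal, then $\|\Omega\mathbf e\|_2=\|\mathbf e\|_2$. Setting both sparsity levels to $K+\kappa$, capped at $N$ and $L$, therefore recovers (3) for $K+\kappa\le(N+L)/2$.

For coherent atoms, (9) does not by itself provide an efficient decoder. The next lemma is the key to one. Its first part is a symmetric form of operator scaling [24], proved by the gradient iteration of [25]. Related rescalings appear in [26] and, for robust estimation, in [27]. Its second part says that, for a tight dictionary, balancing also controls the norm of the lifting.

**Lemma 2.** *(a) For every lifting there is an invertible real matrix $S$ such that $v\mapsto S^T\mathcal H(v)S$ is a balanced lifting of the same type.*

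*(b) A balanced lifting of a tight dictionary satisfies $\|\mathcal H(u)\|_F\le\sqrt\rho\,\|u\|_2$ for all $u\in\mathbb R^M$. In particular, $\|u\|_{\mathcal H}\le\|u\|_2$.*

*Proof:* (a) Let $Z=T/\operatorname{tr}T-I/n$. While $\|Z\|_F>1/(200n)$, replace every $H_i$ by $e^{-Z/4}H_ie^{-Z/4}$. This preserves all ranks. It also preserves $\det\mathcal H(v_0)$, because $\operatorname{tr}Z=0$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, at every step

$$\operatorname{tr}T\ge\|\mathcal H(v_0)\|_F^2\ge n|\det\mathcal H(v_0)|^{2/n}=:\Delta>0.$$

Work in an eigenbasis of $Z$, with eigenvalues $z_a$, and put $m_{ab}=\sum_i(H_i)_{ab}^2$. Consider

$$\phi(t)=\log\sum_i\|e^{-tZ}H_ie^{-tZ}\|_F^2=\log\sum_{a,b}m_{ab}e^{-2t(z_a+z_b)}.$$

We have $\phi'(0)=-4\operatorname{tr}(TZ)/\operatorname{tr}T=-4\|Z\|_F^2$. Moreover, $\phi''(t)$ is the variance of $2(z_a+z_b)$ under a probability distribution, so $\phi''(t)\le16\|Z\|_F^2$. Hence

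$$\phi(1/4)\le\phi(0)-\|Z\|_F^2/2.$$

The iteration therefore stops within $8\cdot10^4\,n^2\log(\operatorname{tr}T_0/\Delta)$ steps, where $T_0$ is the initial value of $T$. At that point the eigenvalues of $nT/\operatorname{tr}T$ lie in $[0.995,1.005]$, and a scalar rescaling gives (5).

(b) Tightness implies $\sum_j\mathcal H(\psi_j)^*\mathcal H(\psi_j)=T$. For a real symmetric matrix $A$, let $b=(\operatorname{tr}H_iA)_i$ be its image under the adjoint of $\mathcal H$. Using $|\operatorname{tr}B|^2\le\operatorname{rank}(B)\|B\|_F^2$, we obtain

$$\|b\|_2^2=\sum_j|\operatorname{tr}(\mathcal H(\psi_j)A)|^2\le\rho\sum_j\|\mathcal H(\psi_j)A\|_F^2=\rho\operatorname{tr}(ATA)\le\rho\|A\|_F^2.$$

Thus the adjoint, and hence $\mathcal H$, has norm at most $\sqrt\rho$. The last claim follows from $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$. ∎

Balancing is done once per dictionary, and its number of steps depends only logarithmically on the initial conditioning $\operatorname{tr}T_0/\Delta$. We next reduce recovery to a single expectation.

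**Lemma 3.** *Let $\mathcal H$ be a balanced lifting of a tight dictionary, and let $\mathcal U\subset\mathbb R^M$. Let $f$ be a fixed 1-Lipschitz, positively homogeneous function such that*

$$\|v+u\|_{\mathcal H}\ge\|v\|_{\mathcal H}+f(u)\qquad\text{for all }v\in\mathcal U,\ u\in\mathbb R^M. \tag{10}$$

*Suppose that $\mathbb Ef(g)\ge\gamma\sqrt R$, where $\gamma>0$ and $\gamma^2R\ge72K\log(eN/K)$. Then, with probability at least $1-e^{-\gamma^2R/32}$, for all $x\in\mathbb R^N$, $v\in\mathcal U$, and $w\in\mathbb R^M$, every solution of (6) with $y=\Phi x+v+w$ satisfies*

$$\|\widehat x-x\|_2\le\frac8\gamma\sqrt{\frac MR}\,\|w\|_2+\frac43\frac{\sigma_K(x)}{\sqrt K}. \tag{11}$$

*Proof:* Let $h=x-\widehat x$. Optimality gives

$$\frac\beta{\sqrt M}\big(\|x-h\|_1-\|x\|_1\big)\le\|v+w\|_{\mathcal H}-\|v+w+\Phi h\|_{\mathcal H}.$$

By Lemma 2(b) and (10), the right side is at most $2\|w\|_2-f(\Phi h)$. Splitting off the $K$ largest entries of $x$ shows that

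$$\|x-h\|_1-\|x\|_1\ge\|h\|_1-2\sqrt K\|h\|_2-2\sigma_K(x).$$

Therefore

$$\sqrt Mf(\Phi h)+\beta\|h\|_1-2\beta\sqrt K\|h\|_2\le2\sqrt M\|w\|_2+2\beta\sigma_K(x).$$

Put $\Gamma=\gamma\sqrt R$, so that $\Gamma\ge6\beta\sqrt K$. By Lemma 1 with $t=\Gamma/4$, the left side is at least $(3\Gamma/4-3\beta\sqrt K)\|h\|_2\ge\Gamma\|h\|_2/4$. This proves (11). ∎

To estimate the expectation we use the fourth moment method [28]. For an integer $r\ge0$, define

$$\Lambda_r(A)=\sum_{i>r}s_i(A)-\sum_{i\le r}s_i(A).$$

**Lemma 4.** *For every real symmetric $A$ and every $\tau>0$,*

$$\Lambda_r(A)\ge\tau\Big(\frac{3\operatorname{tr}A^2}{2\tau^2}-\frac{\operatorname{tr}A^4}{2\tau^4}-\frac52r\Big). \tag{12}$$

*If $Y=\sum_ig_iA_i$, where the $A_i$ are real symmetric and $\sum_iA_i^2\preceq I$, then*

$$\mathbb E\Lambda_r(Y)\ge\sqrt2\Big(\frac38\,\mathbb E\|Y\|_F^2-\frac52r\Big). \tag{13}$$

*Proof:* Let $q(t)=\frac32t^2-\frac12t^4$. For $t\ge0$,

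$$t-q(t)=\tfrac12t(t-1)^2(t+2)\ge0,\qquad \tfrac52-t-q(t)=\tfrac12\big((t^2-2)^2+(t-1)^2\big)\ge0.$$

Apply the first inequality to $t=s_i(A)/\tau$ for $i>r$, and the second for $i\le r$. Summing gives (12).

Next put $\Sigma=\sum_iA_i^2$. The formula for Gaussian fourth moments gives

$$\mathbb E\operatorname{tr}Y^4=2\operatorname{tr}\Sigma^2+\sum_{i,j}\operatorname{tr}(A_iA_jA_iA_j). \tag{14}$$

Each term of the last sum is at most $\|A_iA_j\|_F^2=\operatorname{tr}(A_i^2A_j^2)$. Hence $\mathbb E\operatorname{tr}Y^4\le3\operatorname{tr}\Sigma^2\le3\operatorname{tr}\Sigma=3\mathbb E\|Y\|_F^2$. Taking $\tau=\sqrt2$ in (12) gives (13). ∎

We can now prove the main recovery guarantee. The noise may be chosen with full knowledge of $\Phi$ and $x$.

**Theorem 2.** *Let $\mathcal D$ be a tight dictionary with a lifting of ratio $R$, balanced as in Lemma 2. Suppose that*

$$\kappa\le R/8\qquad\text{and}\qquad R\ge11250\,K\log(eN/K). \tag{15}$$

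*Then, with probability at least $1-e^{-R/5000}$, for all $x\in\mathbb R^N$, $v\in\mathcal V_\kappa$, and $w\in\mathbb R^M$, LJP applied to (2) satisfies*

$$\|\widehat x-x\|_2\le100\sqrt{\frac MR}\,\|w\|_2+\frac43\frac{\sigma_K(x)}{\sqrt K}.$$

*In particular, if $x$ is $K$-sparse and $w=0$, then $\widehat x=x$ and $y-\Phi\widehat x=v$.*

*Proof:* Let $r=\kappa\rho\le n/8$ and $f(u)=\Lambda_r(\mathcal H(u))/\sqrt{n\rho}$. This function is positively homogeneous, and it is 1-Lipschitz by (F3) and Lemma 2(b). If $V$ has rank at most $r$, then (F3) gives, as in [29],

$$\|V+U\|_*\ge\sum_i|s_i(V)-s_i(U)|\ge\|V\|_*+\Lambda_r(U).$$

By (4), condition (10) therefore holds with $\mathcal U=\mathcal V_\kappa$. Since $\mathbb E\|\mathcal H(g)\|_F^2=\operatorname{tr}T\ge0.99n$, Lemma 4 yields

$$\mathbb Ef(g)\ge\sqrt2\Big(\frac38\cdot0.99-\frac5{16}\Big)\sqrt R\ge0.08\sqrt R.$$

Apply Lemma 3 with $\gamma=0.08$. ∎

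Physical interference is often unrelated to the measurement matrix. When the atoms lift to rank one, the same program then works until the lifted noise has almost full rank.

**Theorem 3.** *Let $\mathcal D$ be a tight dictionary with a balanced lifting of type $(n,1)$, and let $\epsilon\in(0,1)$. Fix $v\in\mathcal V_\kappa$ independently of $\Phi$. Suppose that*

$$\kappa\le(1-\epsilon)n\qquad\text{and}\qquad n\ge288\,\epsilon^{-4}K\log(eN/K). \tag{16}$$

*Then, with probability at least $1-e^{-\epsilon^4n/128}$, for all $x\in\mathbb R^N$ and $w\in\mathbb R^M$, LJP applied to (2) satisfies*

$$\|\widehat x-x\|_2\le\frac{16}{\epsilon^2}\sqrt{\frac Mn}\,\|w\|_2+\frac43\frac{\sigma_K(x)}{\sqrt K}.$$

*Proof:* Let $V=\mathcal H(v)$, and let $P$ be the orthogonal projector onto its kernel. By (4), $\operatorname{tr}P\ge\epsilon n$. Let $E$ be obtained from $V$ by replacing each nonzero eigenvalue by its sign, and define

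$$f(u)=\frac{\operatorname{tr}(E\mathcal H(u))+\|P\mathcal H(u)P\|_*}{\sqrt n}.$$

This is the maximum of $\operatorname{tr}(B\mathcal H(u))/\sqrt n$ over matrices $B=E+PB'P$, with $B'$ symmetric and of operator norm at most one. Each such $B$ has operator norm at most one and satisfies $\operatorname{tr}(BV)=\|V\|_*$. Thus $f$ is positively homogeneous and 1-Lipschitz, and (10) holds with $\mathcal U=\{v\}$.

The linear term has mean zero, so $\mathbb Ef(g)=\mathbb E\|Y\|_*/\sqrt n$ for $Y=P\mathcal H(g)P$. Each $\mathcal H(\psi_j)$ is complex symmetric of rank at most one, and hence equals $u_ju_j^T$ for some $u_j\in\mathbb C^n$. Tightness gives

$$\mathbb E\|Y\|_F^2=\sum_j\|Pu_j\|_2^4,\qquad \operatorname{tr}(PT)=\sum_j\|u_j\|_2^2\|Pu_j\|_2^2,\qquad \operatorname{tr}T=\sum_j\|u_j\|_2^4.$$

By Cauchy–Schwarz and (5),

$$\mathbb E\|Y\|_F^2\ge\frac{(\operatorname{tr}PT)^2}{\operatorname{tr}T}\ge0.99^2\epsilon^2n.$$

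Also $\sum_i(PH_iP)^2\preceq PTP\preceq I$. Thus (13) with $r=0$ gives $\mathbb E\|Y\|_*\ge\frac{3\sqrt2}{8}\,0.99^2\epsilon^2n\ge\epsilon^2n/2$. Apply Lemma 3 with $\gamma=\epsilon^2/2$. ∎

## IV. Examples and limits

### A. Orthonormal bases

Complete $\Omega$ to an orthogonal matrix. Then $\mathcal H(v)=\operatorname{diag}(\Omega^Tv)$ is a balanced lifting of type $(M,1)$, so our theorems include model (1).

In this case the expectation in Theorem 2 can be estimated directly. Let $t=\sqrt{2\log2}$ and $\eta_0=\mathbb P(|g_1|>t)\approx0.239$. The $\kappa$ largest $|g_i|$ sum to at most $\kappa t+\sum_i(|g_i|-t)_+$. Hence

$$\frac1M\mathbb E\Lambda_\kappa(\mathcal H(g))\ge\mathbb E|g_1|-2\mathbb E(|g_1|-t)_+-\frac{2t\kappa}M=2t\Big(\eta_0-\frac\kappa M\Big).$$

Lemma 3 gives uniform recovery for $\kappa\le(\eta_0-\epsilon)M$ and $M\ge13\epsilon^{-2}K\log(eN/K)$. The method thus retains the threshold of [5].

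### B. Hum at unknown frequencies

Let $\mathcal D=\{(1,z,\dots,z^{M-1}):z\in\mathbb C\}$. A real sinusoid, damped or not, uses two atoms. This dictionary contains the Fourier basis and so is tight. Put $n=\lceil M/2\rceil$ and

$$\mathcal H(v)=n^{-1/2}(v_{a+b})_{0\le a,b<n}.$$

Atoms lift to rank one, the coordinate vector at position $n-1$ lifts to an invertible matrix, and $T=I$.

**Corollary 1.** *For this dictionary, if $\kappa\le M/10$ and $M\ge CK\log(eN/K)$, then with probability at least $1-e^{-cM}$, LJP satisfies*
$$\|\widehat x-x\|_2\le C\|w\|_2+\tfrac43\sigma_K(x)/\sqrt K$$
*for all $x$, $w$, and $v\in\mathcal V_\kappa$. For a fixed $v$, Theorem 3 applies whenever $\kappa\le(1-\epsilon)M/2$ and $M\ge576\epsilon^{-4}K\log(eN/K)$.*

*Proof:* For $Y=\mathcal H(g)$, the last sum in (14) is $n^{-2}$ times the number of solutions of $a+b=c+d$ and $b+c=d+a$. These equations force $a=c$ and $b=d$, so $\mathbb E\operatorname{tr}Y^4=2n+1$. Taking $\tau^2=4/3$ in (12), and using $\kappa\le n/5$, gives

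$$\mathbb E\Lambda_\kappa(Y)\ge\frac2{\sqrt3}\Big(\frac n{16}-\frac9{32}\Big)\ge0.06n\qquad(n\ge30).$$

The proof of Theorem 2 now applies with $\gamma=0.06$. The last claim follows from (16). ∎

On a $d$-dimensional rectangular grid, the tensor product of these liftings has ratio at least $2^{-d}M$. Theorems 2 and 3 therefore also cover plane-wave interference with arbitrary wave vectors.

The lifting cannot be replaced by $\ell_1$ minimization over all undamped exponentials. To see this, index the samples by $t=-m,\dots,m$, with $m\ge1$. By duality, that penalty is

$$\|v\|_{\mathcal A}=\max\Big\{\langle\zeta,v\rangle:\ \zeta\in\mathbb R^M,\ \sup_\theta\Big|\sum_t\zeta_te^{it\theta}\Big|\le1\Big\}.$$

The drift $v_t=t=\lim_{\theta\to0}\sin(\theta t)/\theta$ belongs to $\mathcal V_2$. Bernstein's inequality states that $|q'(0)|\le m\|q\|_\infty$ for trigonometric polynomials of degree at most $m$, with equality only if $q$ is a combination of $e^{\pm im\theta}$ [30]. Hence every subgradient $\zeta$ at $v$ is supported on $\{-m,m\}$.

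If $x$ minimizes $\lambda\|u\|_1+\|\Phi x+v-\Phi u\|_{\mathcal A}$, then $\Phi^T\zeta=\lambda\operatorname{sign}(x)$ on the support of $x$ for such a $\zeta$. On that support, the sign vector must then lie in the span of two Gaussian rows. Almost surely, this fails for every $\lambda>0$ and every $x$ with at least three nonzero entries.

### C. Shot noise with drift at arbitrary sampling times

Let $p_1,\dots,p_M$ be any basis of the real polynomials of degree below $M$. We call the set of atoms $\omega(z)=(p_1(z),\dots,p_M(z))$, $z\in\mathbb C$, a *polynomial dictionary*. For $n=\lceil M/2\rceil$, expanding the monomials in this basis defines a linear map with

$$\mathcal H(\omega(z))=(z^{a+b})_{0\le a,b<n}.$$

Its range contains every Hankel matrix, so it is a lifting of type $(n,1)$. Lemma 2 and Theorems 2 and 3 give the following.

**Corollary 2.** *For every tight polynomial dictionary, Corollary 1 holds with $M/16$ in place of $M/10$, using the balanced form of this lifting. The constants do not depend on the dictionary.*

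For example, take any known distinct real times $t_i$ and nonzero real gains $a_i$, and let $p_i(z)=a_i\prod_{j\ne i}(z-t_j)$. The atom $\omega(t_i)$ is a multiple of the $i$th coordinate vector, so the dictionary is tight. Every other atom is a multiple of $(a_i/(z-t_i))_i$. By partial fractions and a limit, $\mathcal V_\kappa$ contains all real vectors

$$v_i=a_i\frac{p(t_i)}{q(t_i)}+\mathbf e_i,\qquad \deg p<k,\quad\deg q\le k,\quad k+\|\mathbf e\|_0\le\kappa,$$

where $q$ does not vanish at the $t_i$. LJP thus removes linearly many adversarial spikes together with a polynomial or rational drift of degree proportional to $M$. The times may cluster arbitrarily, and the gains may have any dynamic range.

Before balancing, $\mathcal H(v)$ is the classical syndrome matrix of a generalized Reed–Solomon code, and its entries can have wildly different scales. Balancing is what makes the constants uniform.

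Polynomials orthonormal with respect to any measure on $\mathbb R$ with finite moments and infinite support give another example. Their dictionary is tight by Gauss quadrature.

### D. Lower bounds

**Proposition 1.** *Consider any polynomial dictionary, with $w=0$. Let $x_1$ be a fixed 1-sparse unit vector.*

*(a) If $\kappa\ge M/4+1$, then almost surely no decoder recovers both $0$ and $x_1$ against all $v\in\mathcal V_\kappa$.*

*(b) If $\kappa\ge M/2$, then for every decoder there are a fixed $v\in\mathcal V_\kappa$ and an $x\in\{0,x_1\}$ for which recovery has probability less than $2/3$.*

*Proof:* Let $n=\lceil M/2\rceil$. We first recall Prony's argument that almost every real vector is a combination of $n$ atoms, with terms that are real or occur in conjugate pairs. After a real change of basis, we may assume that the $p_i$ are the monomials. If $M$ is odd, append a coordinate and use Fubini's theorem.

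Given $(b_0,\dots,b_{2n-1})$ with $(b_{i+j})_{0\le i,j<n}$ invertible, there is a unique monic real recurrence of order $n$ satisfied by this sequence. If its characteristic roots are distinct, solving the recurrence gives the required representation. Both conditions hold for $b_t=\sum_{j=1}^nj^t$, so they fail only on a proper algebraic subset.

(a) Almost surely $\Phi x_1$ has such a representation. Since $n\le2\kappa-1$, its terms can be divided into two groups of size at most $\kappa$ without separating a conjugate pair. Hence $\Phi x_1+v=v'$ for some $v,v'\in\mathcal V_\kappa$.

(b) Here $\kappa\ge n$, so an independent $v\sim\mathcal N(0,s^2I)$ lies in $\mathcal V_\kappa$ almost surely. Suppose a decoder had success probability at least $2/3$ for every fixed $v$ and both signals. Then the laws of $(\Phi,v)$ and $(\Phi,\Phi x_1+v)$ would be at least $1/3$ apart in total variation. This distance tends to zero as $s\to\infty$, a contradiction. ∎

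Even without noise, an error bound $C\sigma_K(x)/\sqrt K$ for all $x$ requires $M\gtrsim K\log(eN/K)$ once $K$ exceeds a constant [31]. For tight polynomial dictionaries, the uniform guarantee therefore has the optimal order $M\asymp\kappa+K\log(eN/K)$. The fraction $1/2$ for fixed noise is exactly optimal.

## V. Discussion

We have extended the restricted isometry theorem of [3] to arbitrary polynomial curves of atoms. We have also extended its recovery guarantee to every tight dictionary with a lifting of sufficiently large ratio, keeping the same Gaussian measurements. In algebraic complexity, a lifting is called a rank method: it certifies that some vector needs at least $R$ atoms [32]. Theorem 2 turns any such certificate for a tight dictionary into a stable convex decoder for $R/8$ corruptions, provided $R\gtrsim K\log(eN/K)$.

The results have limits. We recover the signal and the noise vector, but not the individual atoms, which cannot be identified stably without separation. For orthonormal bases we match the fraction $0.239$ and do not improve it. For adversarial exponentials, a gap remains between $M/10$ and $M/4$. The numerical constants and the factor $\epsilon^{-4}$ have not been optimized, and we have not tested LJP numerically. Finally, Theorem 1 holds without tightness or a lifting, but we give no efficient decoder in that generality. A natural next case is linearly many spikes together with linearly many sinusoids.

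## References

[1] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[2] D. Donoho, "Compressed sensing," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[3] J. Laska, M. Davenport, and R. Baraniuk, "Exact signal recovery from sparsely corrupted measurements through the pursuit of justice," in *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2009.

[4] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013.

[5] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," in *Proc. SOSA*, 2019.

[6] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in *Proc. STOC*, 2007.

[7] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

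[8] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[9] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.

[10] D. Eisenbud, "Linear sections of determinantal varieties," *Amer. J. Math.*, vol. 110, 1988.

[11] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, 1983.

[12] E. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[13] C. Studer, P. Kuppinger, G. Pope, and H. Bölcskei, "Recovery of sparsely corrupted signals," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[14] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[15] M. McCoy and J. Tropp, "Sharp recovery bounds for convex demixing, with applications," *Found. Comput. Math.*, vol. 14, 2014.

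[16] J. Chen and Y. Liu, "Stable recovery of structured signals from corrupted sub-Gaussian measurements," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

[17] E. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[18] C. Fernandez-Granda, G. Tang, X. Wang, and L. Zheng, "Demixing sines and spikes: Robust spectral super-resolution in the presence of outliers," *Inf. Inference*, vol. 7, 2018.

[19] M. Fazel, T. K. Pong, D. Sun, and P. Tseng, "Hankel matrix rank minimization with applications to system identification and realization," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[20] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[21] J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.

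[22] D. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," preprint, 2024.

[23] J. Demmel, "The probability that a numerical analysis problem is difficult," *Math. Comp.*, vol. 50, 1988.

[24] L. Gurvits, "Classical complexity and quantum entanglement," *J. Comput. System Sci.*, vol. 69, 2004.

[25] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, "Towards a theory of non-commutative optimization: Geodesic first and second order methods for moment maps and polytopes," in *Proc. FOCS*, 2019.

[26] D. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

[27] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[28] B. Berger, "The fourth moment method," *SIAM J. Comput.*, vol. 26, 1997.

[29] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, "A simplified approach to recovery conditions for low rank matrices," in *Proc. ISIT*, 2011.

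[30] Q. Rahman and G. Schmeisser, *Analytic Theory of Polynomials*. Oxford Univ. Press, 2002.

[31] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013, ch. 10.

[32] K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson, "Barriers for rank methods in arithmetic complexity," in *Proc. ITCS*, 2018.
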